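\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{{\bm X}}
\newcommand{\A}{{\bm A}}
\newcommand{\ba}{{\bm a}}
\newcommand{\bu}{{\bm u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ber}{\mathsf{B}}
\newcommand{\ex}{\mathfrak{e}}

\title{\bf\Large Minimax estimation of network quantile causal effects in large clusters with Gaussian copula treatments and low-order interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The cluster-level incremental propensity score policy tilts the joint distribution of treatments by the number of treated individuals. We ask what this policy does in large clusters, and how many clusters are needed to estimate its outcome quantiles. Treatments follow a known exchangeable Gaussian copula model with correlation $\rho\in(0,1)$. We first show that any fixed downward tilt leaves only a negative binomial number of individuals treated as the cluster size grows. We then assume bounded outcomes with interactions of a fixed order, a bounded conditional baseline density, and a regular quantile. In the worst case over cluster sizes, accuracy $\eps$ takes $\eps^{-\max(2,1/\rho)+o(1)}$ clusters, for any individual propensity scores bounded away from zero and one. When these scores are constant, we find the minimax number of clusters up to constant factors, jointly in accuracy and cluster size. The parametric rate then holds uniformly in cluster size if $\rho>2/3$, and fails if $\rho<2/3$. The mean attains it for every $\rho$.
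\end{abstract}

\section{Introduction}

\subsection{Background and motivating question}

Under partial interference, causal effects compare policies for allocating treatment within a cluster \citep{HH08}. \citet{CL26} extend these comparisons from means to quantiles. They also introduce the cluster-level incremental propensity score policy (CPS), which multiplies the probability of a treatment vector by $\delta$ for each treated member and then renormalizes. Unlike policies that shift each member's odds separately \citep{K19,LZH25}, the CPS is designed for correlated treatments. Cheng and Li model this correlation by a copula, which is exchangeable Gaussian in their numerical work. Their efficiency theory assumes bounded cluster sizes, and their application has three students per cluster.

Schools and villages are much larger than this. With unrestricted interference, the variance of policy weights grows with the cluster size. For mean effects, a standard remedy is to assume that outcomes are additive in the treatments, or contain only low-order interactions \citep{CEY22,CEY23,ZI25,SIP25}. That remedy does not transfer directly to quantiles, because the indicator that an additive outcome lies below a threshold has interactions of every order. This leads to our question. \emph{What does the CPS do in a large cluster with correlated treatments, and can its quantiles be estimated from a number of clusters that does not grow with the cluster size?}

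We are not aware of earlier work on this question. \citet{JXYZ26} and \citet{WWZ26} develop inference for quantile effects on a single network, with estimands defined through exposure mappings. The minimax theories of \citet{KHS26} and \citet{KA26} concern average effects. Mathematically, the closest results are for random coefficient regression. There, \citet{HM20} show how the tails of the design govern the rate for the coefficient density, and \citet{GG22} treat regressors with limited variation. Both work with a fixed number of coefficients. In our problem the number of random coefficients grows with the cluster size, and their joint distribution is not identified.

\subsection{Contributions}

Throughout, treatments follow a known Gaussian copula model with correlation $\rho\in(0,1)$, and the individual propensity scores are bounded away from zero and one.

First, we show that the CPS is a drastic intervention in large clusters (Theorem \ref{thm:collapse}). For every fixed $\delta<1$, the \emph{number} of treated members has a negative binomial limit.

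Second, we consider bounded low-order outcomes under two density conditions, stated in Section \ref{sec:model}. For constant individual propensity scores, we determine the minimax number of clusters up to constant factors, for all cluster sizes and all small accuracies $\eps$ (Theorem \ref{thm:exact}). The result covers the three quantiles from which direct, spillover and overall effects are formed. In large clusters there are two phase transitions, at $\rho=1/2$ and $\rho=2/3$. Neither depends on $\delta$ or on the order of the interactions, and neither occurs for the mean.

Third, we let the individual propensity scores depend on covariates (Theorem \ref{thm:cov}). For the marginal quantile, the worst case over cluster sizes takes $\eps^{-\max(2,1/\rho)+o(1)}$ clusters. Equivalently, the minimax error from $n$ clusters is $n^{-\min(\rho,1/2)+o(1)}$. Below $1/2$, the rate exponent is the copula correlation itself.

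The upper bounds come from an estimator that uses different policy weights at each resolution of the outcome. All proofs are in the appendices.

\section{Problem setup}

\subsection{Data structure and treatment mechanism}

We observe $n$ independent and identically distributed clusters of size $M\ge2$, and omit the cluster index when possible. A cluster has covariates $\X$, treatments $\A\in\{0,1\}^M$, potential outcomes $Y_j(\ba)$, and observed outcomes $Y_j=Y_j(\A)$. Write $|\ba|=\sum_ja_j$ and $K=|\A|$. The cluster and individual propensity scores are $\pi(\ba\mid\X)=\Prob(\A=\ba\mid\X)$ and $\pi_j=\Prob(A_j=1\mid\X)$. The standard normal distribution function, survival function and density are $\Phi$, $\bar\Phi$ and $\phi$.

\begin{assumption}\label{a:design}
(Gaussian copula treatments) Given $\X$, the vector $\A$ is independent of the potential outcomes and has an exchangeable Gaussian copula with correlation $\rho\in(0,1)$. The correlation and the scores $\pi_j$ are known, and $\eta\le\pi_j\le1-\eta$ for some $\eta>0$.
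\end{assumption}

Let $\Ber_\bu$ be the law of independent Bernoulli variables with means $\bu\in[0,1]^M$. Under Assumption \ref{a:design}, we may draw $Z\sim N(0,1)$ independently of the covariates and potential outcomes, and then draw $\A\sim\Ber_{\bm U}$, where
\[
U_j=\Phi\big(\tau_j+Z/\sqrt b\big),\qquad \tau_j=\frac{\Phi^{-1}(\pi_j)}{\sqrt{1-\rho}},\qquad b=\frac{1-\rho}{\rho}.
\]
We call $U=M^{-1}\sum_jU_j$ the \emph{latent saturation}. Put $G_\X(u)=\Prob(U\le u\mid\X)$ and $G(u)=\Prob(U\le u)$. Lemma \ref{l:design} shows that $G(u)=u^{b+o(1)}$ as $u\to0$.

We say that the \emph{scores are constant} if every $\pi_j$ equals one number $\pi_0$. In that case $G(u)=\Phi[\sqrt b\{\Phi^{-1}(u)-\tau_1\}]$, which is the distribution of \citet{V02}.

\subsection{The policy and its quantile estimands}

The following definitions are those of \citet{CL26}. The CPS draws $\A^H$ from
\[
H(\ba\mid\X)=\delta^{|\ba|}\pi(\ba\mid\X)\big/\E(\delta^K\mid\X).
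\]
We fix $\delta\in(0,1)$. For $\delta>1$, exchange the two treatment labels in every assumption and result.

Put $Y_j^{(\star)}(\ba)=Y_j(\ba)$. For $t\in\{0,1\}$, let $Y_j^{(t)}(\ba)$ be the outcome of member $j$ when $a_j$ is replaced by $t$. Let $J$ be uniform on $\{1,\dots,M\}$ and independent of everything else. For a fixed $q\in(0,1)$ and $t\in\{\star,0,1\}$, define
\[
F^{(t)}(\theta)=\Prob\{Y_J^{(t)}(\A^H)\le\theta\},\qquad Q^{(t)}=\inf\{\theta:F^{(t)}(\theta)\ge q\}.
\]

\subsection{Outcome model and minimax criterion}\label{sec:model}

Fix an integer $p\ge1$ and a constant $L\ge32/\min(q,1-q)$.

\begin{assumption}\label{a:outcome}
(Low-order interference) There are random coefficients $\bm\beta_j=(\beta_{jS})_S$ such that
\[
Y_j(\ba)=Y_j(\bm0)+\sum_{1\le|S|\le p}\beta_{jS}\prod_{l\in S}a_l,\qquad |Y_j(\bm0)|\le1,\qquad\sum_S|\beta_{jS}|\le1.
\]
Given $(\X,\bm\beta_j)$, the baseline $Y_j(\bm0)$ has a density bounded by $L$.
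\end{assumption}

\begin{assumption}\label{a:quantile}
(Regular quantile) $|F^{(t)}(\theta)-q|\ge|\theta-Q^{(t)}|/L$ for $|\theta|\le3$.
\end{assumption}

Apart from the density condition, Assumption \ref{a:outcome} is a super-population version of the model of \citet{CEY23}. It does not require anonymous interference or a known network. A single peer may have an effect of order one, and the outcomes within a cluster may be arbitrarily dependent.

\begin{definition}[Sample complexity]
Fix the law of $(\X,\A)$. We write $n^{(t)}(\eps,M)$ for the smallest $n$ at which some estimator satisfies $\Prob(|\widehat Q-Q^{(t)}|>\eps)\le1/4$ for every law of the potential outcomes obeying Assumptions \ref{a:outcome} and \ref{a:quantile}.
\end{definition}

Positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $(\rho,\eta,\delta,q,p,L)$, and on $\pi_0$ when the scores are constant. They never depend on $\eps$ or $M$.

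\section{The policy in large clusters}

\subsection{Collapse of the policy}

With independent treatments, the CPS multiplies each member's odds by $\delta$, so a positive fraction of the cluster remains treated. Any fixed positive correlation changes this.

\begin{theorem}\label{thm:collapse}
(Collapse of the CPS) Suppose that Assumption \ref{a:design} holds, and let $M\to\infty$.
\begin{itemize}
\item[a.] Along any sequence of covariate values,
\[
\Prob(|\A^H|=k\mid\X)\to\binom{k+b-1}{k}\delta^k(1-\delta)^b,\qquad k=0,1,\dots,
\]
and $\E(|\A^H|\mid\X)\to b\delta/(1-\delta)$.
\item[b.] If Assumption \ref{a:outcome} also holds, then $\sup_\theta|F^{(\star)}(\theta)-\Prob\{Y_J(\bm0)\le\theta\}|\to0$.
\end{itemize}
\end{theorem}

The tilt acts on the shared factor $Z$ as well as on the individuals, and pushes it far into its lower tail. For example, take $\rho=0.1$ and $\delta=0.5$, two values from the simulations of \citet{CL26}. The expected number of treated members then tends to nine as the cluster grows.

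\subsection{Two benchmarks}

The next result shows that some restriction on interference is needed, and that Assumption \ref{a:outcome} makes the mean easy to estimate.

\begin{proposition}\label{prop:bench}
Suppose that Assumption \ref{a:design} holds with constant scores, and that $\eps$ is below a small constant.
\begin{itemize}
\item[a.] Replace Assumption \ref{a:outcome} by the condition that each $Y_j(\ba)$ has a density on $[-2,2]$ bounded by $L$. Then $n^{(\star)}(\eps,M)\asymp\eps^{-2}/G(1/M)$, where $1/G(1/M)=M^{1/\rho-1+o(1)}$.
\item[b.] Under Assumption \ref{a:outcome}, the mean $\E\{Y_J(\A^H)\}$ has an unbiased estimator with variance at most $C/n$, for every $M$.
\end{itemize}
\end{proposition}

\section{Minimax optimal estimation}

\subsection{Proposed multiscale weighting estimator}\label{sec:est}

Let $\mathcal D$ be the set of $d\in\{1,2,4,\dots\}$ with $d\le1/\eps$, and define
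\[
\Lambda_d=\log\frac{e}{d\eps},\qquad r_d=\min\{M,\ d^2,\ d\Lambda_d\}.
\]
The estimator has three steps.
\begin{itemize}
\item[1.] Approximate $y\mapsto\I(y\le\theta)$ by $\sum_{d\in\mathcal D}\psi_d(y)$. Here $\psi_d$ is a polynomial of degree less than $2d$ that carries the detail at resolution $1/d$ (Appendix \ref{app:est}).
\item[2.] For each $d$, replace $H$ by a signed measure $W_d(\cdot\mid\X)$ that gives $\psi_d$ almost the same expectation but has better overlap with the data (Appendices \ref{app:upper} and \ref{app:cov}).
\item[3.] Put $w_{dj}^{(\star)}=W_d$. For $t\in\{0,1\}$, put $w_{dj}^{(t)}(\ba\mid\X)=\I(a_j=t)\sum_{a=0}^1W_d(a,\ba_{-j}\mid\X)$. Compute
\begin{equation}\label{eq:est}
\widehat F(\theta)=\frac1{nM}\sum_{i=1}^n\sum_{j=1}^M\sum_{d\in\mathcal D}\frac{w_{dj}^{(t)}(\A_i\mid\X_i)}{\pi(\A_i\mid\X_i)}\,\psi_d(Y_{ij}).
\end{equation}
Let $\widehat Q$ be the smallest $\theta\in\eps\mathbb Z\cap[-3,3]$ with $\widehat F(\theta)\ge q$, or $3$ if there is none.
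\end{itemize}
Step 2 extrapolates in the treatment saturation, an idea that \citet{CEY22} use for means. For quantiles, the window and the degree of the extrapolation have to vary with $d$.

The three terms in $r_d$ have an informal reading. Ordinary weighting relies on clusters with latent saturation near $1/M$. With constant scores, the expectation of $\psi_d(Y_J)$ is a polynomial of degree $O(d)$ in the saturation, so exact extrapolation only needs clusters with saturation near $1/d^2$. If a small bias is allowed, degree $O(\Lambda_d)$ suffices on a window of length $\Lambda_d/d$, and then saturation near $1/(d\Lambda_d)$ is enough.

\subsection{Sample complexity}

Define
\begin{equation}\label{eq:N}
N(\eps,M)=\frac1{\eps^2}\sum_{d\in\mathcal D}\frac1{d\,G(1/r_d)}.
\end{equation}

\begin{theorem}\label{thm:exact}
(Minimax sample complexity) Consider the model given by Assumptions \ref{a:design}--\ref{a:quantile}. There is a constant $\eps_0>0$ such that the following hold for all $\eps\le\eps_0$, $M\ge2$ and $t\in\{\star,0,1\}$.
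\begin{itemize}
\item[a.] $n^{(t)}(\eps,M)\ge cN(\eps,M)$, even if interference is known to be additive and anonymous.
\item[b.] If the scores are constant, then $n^{(t)}(\eps,M)\le CN(\eps,M)$.
\end{itemize}
\end{theorem}

The upper bound is attained by the estimator of Section \ref{sec:est}, run at accuracy $c\eps$. Evaluating the sum in \eqref{eq:N} gives the phase transitions.

\begin{corollary}\label{cor:phase}
In the setting of Theorem \ref{thm:exact}, suppose that the scores are constant, and put $\ell=\log(1/\eps)$.
\begin{itemize}
\item[a.] For $M\ge1/\eps$, and also for the supremum over all $M$,
\[
n^{(t)}(\eps,M)\asymp
\begin{cases}
\eps^{-2},&\rho>2/3,\\
\eps^{-2}/\{\ell\,G(\ell^{-2})\}=\eps^{-2}\ell^{\,2/\rho-3+o(1)},&1/2<\rho<2/3,\\
1/\{\eps\,G(\eps)\}=\eps^{-1/\rho+o(1)},&\rho<1/2.
\end{cases}
\]
For $\pi_0=1/2$, Table \ref{tab} gives the exact orders, including both critical values of $\rho$.
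\item[b.] If $\rho<1/2$ and $M\le1/\eps$, then
\[
n^{(t)}(\eps,M)\asymp\frac{\min\big[\sqrt M,\ \log\{e/(M\eps)\}\big]}{\eps^2\,M\,G(1/M)}.
\]
\end{itemize}
\end{corollary}

\begin{table}[ht]
\centering
\caption{Order of $n^{(t)}(\eps,M)$ for $\pi_0=1/2$ and $M\ge1/\eps$, with $\ell=\log(1/\eps)$.}\label{tab}
\begin{tabular}{ll}
\toprule
Copula correlation&Number of clusters\\
\midrule
$2/3<\rho<1$&$\eps^{-2}$\\
$\rho=2/3$&$\eps^{-2}(\log\ell)^{5/4}$\\
$1/2<\rho<2/3$&$\eps^{-2}\,\ell^{\,2/\rho-3}(\log\ell)^{1-1/(2\rho)}$\\
$\rho=1/2$&$\eps^{-2}\,\ell^{\,2}$\\
$0<\rho<1/2$&$\eps^{-1/\rho}\,\ell^{\,1-1/(2\rho)}$\\
\bottomrule
\end{tabular}
\end{table}

Part (b) can be compared with Proposition \ref{prop:bench}(a). If $\eps\to0$ with $M$ fixed, low-order interference saves a factor of order $\sqrt M$. That limit is reached only when $\log(1/\eps)$ is of order $\sqrt M$. At accuracy $1/M$, the saving is of order $M$. Asymptotics with a fixed cluster size therefore understate the value of the restriction.

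\subsection{Covariate-dependent propensity scores}

When the scores differ within a cluster, the vector $\bm U$ moves along a curve as $Z$ varies, and expectations are no longer polynomials in one saturation. The exponent nevertheless stays the same.

\begin{theorem}\label{thm:cov}
(Minimax exponent with covariates) Consider the model given by Assumptions \ref{a:design}--\ref{a:quantile} with $t=\star$. For every $\kappa>0$ there is $\eps_\kappa>0$, depending only on $\kappa$ and $(\rho,\eta,\delta,q,p,L)$, such that for $\eps\le\eps_\kappa$,
\begin{align*}
n^{(\star)}(\eps,M)&\le\eps^{-\max(2,1/\rho)-\kappa}\quad\text{for all }M\ge2,\\
n^{(\star)}(\eps,M)&\ge\eps^{-\max(2,1/\rho)+\kappa}\quad\text{for all }M\ge1/\eps.
\end{align*}
\end{theorem}

\subsection{Consequences for network quantile causal effects}

Direct, spillover, total and overall quantile effects are differences of two quantiles. Taking a median over a fixed number of subsamples reduces each failure probability to $1/8$. Our upper bounds therefore hold for any such effect whose two quantiles they cover.

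Consider in particular the overall effect of the CPS relative to the factual mechanism, and suppose that the factual quantile also satisfies Assumption \ref{a:quantile}. The factual quantile needs only $O(\eps^{-2})$ clusters, and the laws in Appendix \ref{app:lower} satisfy Assumption \ref{a:quantile} for every policy. Hence this effect needs at least $cN(\eps,M)-C\eps^{-2}$ clusters. With constant scores, it inherits both phase transitions.

\section{Discussion}

Correlation among treatments has two consequences for the CPS. It makes the policy nearly deterministic in large clusters, so a common $\delta$ can mean very different interventions in clusters of different sizes. It also produces clusters with low saturation, and these allow estimation uniformly in the cluster size.

Our upper bounds assume a known treatment mechanism. The lower bounds remain valid when it is unknown, but we have not determined the cost of estimating it. With covariate-dependent scores, we obtain only the exponent, and only for $Q^{(\star)}$. Finally, the least favourable laws give all members of a cluster the same outcome. Faster rates may be possible if the dependence among outcomes is restricted.

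\appendix

\section{The treatment mechanism and proof of Theorem \ref{thm:collapse}}

For a signed measure $W$ on $\{0,1\}^M$, put $\|W\|^2=\sum_\ba W(\ba)^2/\pi(\ba\mid\X)$. Tilting a product law gives
\begin{equation}\label{eq:mix}
H(\cdot\mid\X)=\frac{\E\big[\prod_j\{1-(1-\delta)U_j\}\,\Ber_{\bm U'}\mid\X\big]}{\E(\delta^K\mid\X)},\qquad U_j'=\frac{\delta U_j}{1-(1-\delta)U_j}\le U_j.
\end{equation}
Inserting $\I(U\le s)$ or $\I(U>s)$ in the numerator splits the policy as $H=H_s^-+H_s^+$.

\begin{lemma}\label{l:design}
The following hold uniformly in $M$ and $\X$, for some constant $\gamma>0$.
\begin{itemize}
\item[a.] The elasticity $uG_\X'(u)/G_\X(u)$ is $\asymp1$ on $(0,1/2]$ and tends to $b$ as $u\to0$. Hence $G_\X(u)=u^{b+o(1)}$, and $G_\X(\lambda u)\le C\lambda^\gamma G_\X(u)$ for $\lambda\ge1$ and $u>0$.
\item[b.] $\Prob(K=0\mid\X)\asymp\E(\delta^K\mid\X)\asymp G_\X(1/M)$. Hence $H(\bm0\mid\X)\ge c$.
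\item[c.] $\E\{(1+rK/M)^{-\gamma-1}\mid\X\}\le CG_\X(1/r)$ for $1\le r\le M$.
\item[d.] $\|H_s^+\|^2\le C/G_\X(s\vee M^{-1})$ for $0\le s\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
All expectations are conditional on $\X$.

(a) Regard $U$ as an increasing function $U(z)$ of $Z$. The elasticity at $u=U(z)$ is the ratio of $(\phi/\Phi)(z)$ to $U'(z)/U(z)$. The latter is $b^{-1/2}$ times a weighted average of the numbers $(\phi/\Phi)(\tau_j+z/\sqrt b)$. The $\tau_j$ are bounded, and $(\phi/\Phi)(x)\sim|x|$ as $x\to-\infty$. The ratio therefore tends uniformly to $b$. It is $\asymp1$ for $z\le C$, a range that covers $u\le1/2$. The consequences follow by integration, since $G_\X(1/2)\ge c$.

(b) Part (a) gives $\E e^{-U/s}=\int_0^\infty e^{-x}G_\X(sx)\,dx\le CG_\X(s)$. Hence, for fixed $a>0$ and all $x\ge0$,
\begin{equation}\label{eq:tail}
\E\{e^{-aMU}\I(MU>x)\}\le C_a\,e^{-ax/2}G_\X(1/M).
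\end{equation}
Also $\E(z^K\mid Z)\le e^{-(1-z)MU}$ for $0\le z<1$, so $\E\delta^K\le CG_\X(1/M)$. Conversely, $\E\delta^K\ge\Prob(K=0)\ge\E(1-MU)_+\ge G_\X\{1/(2M)\}/2$.

(c) For $s\ge1/M$,
\[
\Prob(K\le Ms)\le e\,\E e^{-K/(Ms)}\le e\,\E e^{-U/(2s)}\le CG_\X(s).
\]
Apply this with $s=2^i/r$, use (a), and sum over $i\ge0$.

(d) We have $H_s^+(\A)/\pi(\A\mid\X)=\E\{\delta^K\I(U>s)\mid\A\}/\E\delta^K$. Jensen's inequality, \eqref{eq:tail} and (b) give $\|H_s^+\|^2\le Ce^{-cMs}/G_\X(1/M)$. Finally, $G_\X(s\vee M^{-1})\le C(1+Ms)^\gamma G_\X(1/M)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:collapse}]
By Lemma \ref{l:design}(a), $G_\X(x/M)/G_\X(1/M)$ tends to $x^b$ and is at most $C(1+x)^\gamma$. For $z\in[0,1)$, dominated convergence gives
\[
\frac{\E(e^{-(1-z)MU}\mid\X)}{G_\X(1/M)}\to(1-z)^{-b}\int_0^\infty x^be^{-x}\,dx.
\]
The same limit holds with $\E(z^K\mid\X)$ in the numerator. Indeed, on $\{MU\le x\}$ we have $\max_jU_j\to0$ uniformly, so $\prod_j\{1-(1-z)U_j\}\sim e^{-(1-z)MU}$. The complement is controlled by \eqref{eq:tail}. Therefore
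\[
\E(z^{|\A^H|}\mid\X)=\frac{\E\{(\delta z)^K\mid\X\}}{\E(\delta^K\mid\X)}\to\Big(\frac{1-\delta}{1-\delta z}\Big)^b,\qquad0\le z<1/\delta.
\]
This range extends beyond $z=1$, so both claims in (a) follow.

For (b), the same split and \eqref{eq:mix} show that $\max_l\Prob(A_l^H=1\mid\X)\to0$ uniformly in $\X$. By Assumption \ref{a:outcome}, the supremum in (b) is at most $L\,\E|Y_J(\A^H)-Y_J(\bm0)|\le L\,\E\max_l\Prob(A_l^H=1\mid\X)$.
\end{proof}

\section{Properties of the multiscale estimator}\label{app:est}

We use the following classical facts \citep{DL93}.
\begin{itemize}
\item A trigonometric polynomial $T$ of degree $k$ satisfies $\|T'\|\le k\|T\|$ in $L_1$ and in $L_\infty$ (Bernstein).
\item On a fixed interval, a polynomial $P$ of degree $k\ge1$ satisfies $\|P'\|_\infty\le Ck^2\|P\|_\infty$ (Markov) and $\|P\|_\infty\le Ck\|P\|_2$ (Nikolskii). On a fixed compact subset of $\mathbb C$ it is bounded by $C^k\|P\|_\infty$.
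\item Let $\mathsf V_df$ be the average of the Fourier partial sums of $f$ of orders $d,\dots,2d-1$. Then $\|\mathsf V_df\|_\infty\le3\|f\|_\infty$, and $\|f-\mathsf V_df\|_1\le C/d$ if $f$ has total variation at most $2$.
\end{itemize}

Fix $|\theta|\le3$ and put $f(\vartheta)=\I(4\cos\vartheta\le\theta)$. Define $\psi_1(4\cos\vartheta)=\mathsf V_1f(\vartheta)$, and $\psi_d(4\cos\vartheta)=(\mathsf V_d-\mathsf V_{d/2})f(\vartheta)$ for $d\ge2$. Each $\psi_d$ is a polynomial of degree less than $2d$. All bounds below are uniform in $\theta$.

\begin{lemma}\label{l:pieces}
With integrals over $[-2,2]$, for all real $x_d$ and all integers $r\ge0$,
\[
\int\Big|\I(y\le\theta)-\sum_{d\in\mathcal D}\psi_d\Big|\le C\eps,\qquad
\int\Big(\sum_{d\in\mathcal D}x_d\psi_d\Big)^2\le C\sum_{d\in\mathcal D}\frac{x_d^2}d,\qquad
\int|\psi_d^{(r)}|\le\frac{C(C_1d)^r}d,
\]
where $C_1$ is an absolute constant.
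\end{lemma}

\begin{proof}
The first bound follows by telescoping. The function $T_d(\vartheta)=\psi_d(4\cos\vartheta)$ has $\|T_d\|_1\le C/d$ and $\|T_d\|_\infty\le6$, so $\|T_d\|_2^2\le C/d$. The spectra of $T_d$ and $T_{d'}$ are disjoint when $d'\ge4d$. This gives the second bound.

For the third, we may assume $1\le r<2d$. Put $\varrho=r/(2d)$. Cauchy's estimate, averaged over radii, bounds $|\psi_d^{(r)}(y)|$ by $(r+2)\,r!\,\varrho^{-r-2}$ times the area integral of $|\psi_d|$ over the disc of radius $\varrho$ about $y$. Hence
\[
\int|\psi_d^{(r)}|\le2(r+2)\,r!\,\varrho^{-r-1}\iint_{[-3,3]\times[-\varrho,\varrho]}|\psi_d|.
\]
The map $\arccos(\cdot/4)$ sends this rectangle into $\{0<\operatorname{Re}\vartheta<\pi,\ |\operatorname{Im}\vartheta|\le C\varrho\}$ with bounded distortion. Bernstein's inequality and Taylor's series give $\|T_d(\cdot+is)\|_1\le e^{2d|s|}\|T_d\|_1$. The double integral is thus at most $C\varrho e^{Cr}/d$. Now use $r!\le r^r$.
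\end{proof}

For a signed measure $W$, define
\[
m_d[W]=\sum_\ba W(\ba)\,\E\{\psi_d(Y_J^{(t)}(\ba))\mid\X\},\qquad m_d(\bu)=m_d[\Ber_\bu].
\]

\begin{lemma}\label{l:approx}
The function $m_d(\bu)$ is a polynomial of degree at most $2pd$. For each integer $D\ge1$ and each $\lambda\ge1$, there is a polynomial $P$ of degree at most $(p+1)D$, with absolute coefficients summing to at most $(C\lambda d)^{2D}$, such that
\[
|m_d(\bu)-P(\bu)|\le Cd^{-1}\lambda^{-D}\exp(C\lambda^2d\,\|\bu\|_\infty),\qquad\bu\in[0,1]^M.
\]
\end{lemma}

\begin{proof}
The first claim holds because $\psi_d(Y_J^{(t)}(\ba))$ has degree at most $2pd$ in $\ba$. For the second, we condition on $(\X,J,\bm\beta_J)$ and average at the end.

Put $\Psi(x)=\E\psi_d\{Y_J(\bm0)+x\}$. The density bound and Lemma \ref{l:pieces} give $|\Psi^{(r)}|\le C(C_1d)^r/d$ on $[-1,1]$. The polynomial $\Delta(\ba)=Y_J^{(t)}(\ba)-Y_J(\bm0)$ has degree at most $p$, and its absolute coefficients sum to at most one. Let $\iota_l$ be the sum of the absolute coefficients of its monomials that contain $a_l$. Then $\sum_l\iota_l\le p$, so the set $\mathcal I=\{l:\iota_l>1/(\lambda d)\}$ of influential members has at most $p\lambda d$ elements.

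Let $\A\sim\Ber_\bu$ and $v=\|\bu\|_\infty$. For $T\subseteq\mathcal I$, write $\bm1_T\in\{0,1\}^{\mathcal I}$ for its indicator vector. M\"obius inversion over $\mathcal I$ gives
\[
\E\Psi\{\Delta(\A)\}=\sum_{S\subseteq\mathcal I}\ \prod_{l\in S}u_l\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\E\Psi\{\Delta(\bm1_T,\A_{\mathcal I^c})\}.
\]
Discard the terms with $|S|\ge D$. They total at most
\[
\frac Cd\sum_{r\ge D}\frac{(2p\lambda dv)^r}{r!}\le\frac Cd\,\lambda^{-D}e^{2p\lambda^2dv}.
\]
In each remaining term, replace $\Psi$ by its Taylor polynomial of degree $D-1$ about $\Delta(\bm1_T,\bm0)$. The increment $R=\Delta(\bm1_T,\A_{\mathcal I^c})-\Delta(\bm1_T,\bm0)$ satisfies $|R|\le\sum_{l\notin\mathcal I}\iota_lA_l$. Since $\lambda d\iota_l\le1$ for $l\notin\mathcal I$, the expected remainder is at most
\[
\frac Cd\,\frac{\E(C_1d|R|)^D}{D!}\le\frac Cd\,\lambda^{-D}\,\E e^{C_1\lambda d|R|}\le\frac Cd\,\lambda^{-D}\exp(e^{C_1}p\lambda dv).
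\]
Summing over $S$ and $T$ multiplies this by at most $e^{2p\lambda dv}$, which proves the error bound. Finally, $\E R^r$ is a polynomial in $\bu$ of degree at most $pr$ whose absolute coefficients sum to at most one. This gives the stated degree and coefficient bounds.
\end{proof}

\begin{lemma}\label{l:risk}
Suppose that $t=\star$, or that the scores are constant and the $W_d$ are exchangeable and free of $\X$. If
\[
\sum_{d\in\mathcal D}\E\big|m_d[W_d-H]\big|\le C\eps\qquad\text{and}\qquad n\ge\eps^{-2}\sum_{d\in\mathcal D}d^{-1}\E\|W_d\|^2,
\]
then $|\widehat Q-Q^{(t)}|\le C'\eps$ with probability at least $3/4$.
\end{lemma}

\begin{proof}
\emph{Bias.} The mean of \eqref{eq:est} is $\sum_d\E m_d[W_d]$. By Lemma \ref{l:pieces}, this is within $C\eps$ of $F^{(t)}(\theta)$.

\emph{Variance for $t=\star$.} Given $(\A,\X)$, each $Y_j$ has a density on $[-2,2]$ bounded by $L$. Jensen's inequality over $j$ and Lemma \ref{l:pieces} bound the second moment of one cluster's contribution by $C\sum_dd^{-1}\E\|W_d\|^2$.

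\emph{Variance for $t\in\{0,1\}$.} Let $\overline W_d(k)$ and $\overline\pi(k)$ be the masses that $W_d$ and the design give to the event that exactly $k$ of the first $M-1$ members are treated. Put $p_k=\Prob(K=k)$. By exchangeability, one cluster contributes the average of $\sum_d\psi_d(Y_j)\overline W_d(K-t)/p_K$ over the members with $A_j=t$, or zero if there are none. Its second moment is thus at most $C\sum_dd^{-1}\sum_k\overline W_d(k)^2/p_{k+t}$. By Cauchy--Schwarz, $\sum_k\overline W_d(k)^2/\overline\pi(k)\le\|W_d\|^2$. It therefore suffices to prove that $p_{k+t}\ge c\,\overline\pi(k)$.

Let $\mu_k$ be the mean of $U$ given that $k$ of the first $M-1$ members are treated. Then
\[
p_{k+1}=\frac{M\mu_k}{k+1}\,\overline\pi(k),\qquad p_k=\frac{M(1-\mu_k)}{M-k}\,\overline\pi(k).
\]
Put $g=G'$ and $\tilde g(u)=\{u(1-u)g(u)\}'/g(u)$. The explicit form of $G$ shows that $\tilde g$ extends continuously to $[0,1]$, with $\tilde g(0)=b$ and $\tilde g(1)=-b$. In particular $\tilde g(u)\ge b/2-Cu$. Integrating the derivative of $u^{k+1}(1-u)^{M-k}g(u)$ over $(0,1)$ gives, with the same conditioning,
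\[
(M-1)\mu_k=k+\E\{\tilde g(U)\mid k\}\ge k+b/2-C\mu_k.
\]
So $\mu_k\ge c(k+1)/M$. Symmetrically, $1-\mu_k\ge c(M-k)/M$, as required.

\emph{Inversion.} The bias and standard deviation of $\widehat F(\theta)$ are now at most $C\eps$. Take a grid point at distance $x\ge C_2\eps$ from $Q^{(t)}$, with $C_2$ large. By Assumption \ref{a:quantile} and Chebyshev's inequality, $\widehat F$ is on the wrong side of $q$ there with probability at most $C\eps^2/x^2$. These probabilities sum over the grid to at most $C/C_2\le1/4$. If none of these errors occurs, then $|\widehat Q-Q^{(t)}|\le(C_2+1)\eps$.
\end{proof}

We may rescale $\eps$ by a constant in the proofs below. Indeed, $N(\eps,M)$ is nonincreasing in $\eps$. Also, $r_{2d}$ at accuracy $\eps/2$ is at most $4r_d$ at accuracy $\eps$, so $N(\eps/2,M)\le CN(\eps,M)$.

\section{Proof of Theorem \ref{thm:exact}(b)}\label{app:upper}

The scores are constant in this appendix. The next lemma is an endpoint estimate for a Christoffel function, of the type in \citet{MT00}. We give a direct proof.

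\begin{lemma}\label{l:chris}
Let $0<v\le1/2$, let $k\ge1$ be an integer, and put $s=v/k^2$. Every polynomial $P$ of degree at most $k$ satisfies $\sup_{[0,s]}P^2\le C\,G(s)^{-1}\int_0^vP^2\,dG$.
\end{lemma}

\begin{proof}
Substitute $u=v\sin^2\vartheta$ and put $T(\vartheta)=P(u)\sin(k\vartheta)/(k\sin\vartheta)$. This is a trigonometric polynomial of degree at most $3k$, and $\sup_{[0,s]}|P|\le(\pi/2)\|T\|_\infty$. The maximum of $|T|$ is attained in $[0,\pi/2]$. By Bernstein's inequality, $|T|\ge\|T\|_\infty/2$ on a subinterval of $[0,\pi/2]$ of length $1/(6k)$. Let $I$ be its middle third.

On $I$ we have $u\ge cs$, $\sin\vartheta\cos\vartheta\ge c/k$, and $P^2\ge\|T\|_\infty^2k^2\sin^2\vartheta/4$. Lemma \ref{l:design}(a) gives $dG\ge cG(s)\cot\vartheta\,d\vartheta$ there. Hence
\[
\int_0^vP^2\,dG\ge c\|T\|_\infty^2G(s)\,k^2\int_I\sin\vartheta\cos\vartheta\,d\vartheta\ge c\|T\|_\infty^2G(s).\qedhere
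\]
\end{proof}

For each $d\in\mathcal D$, choose a window $v$ and a degree $k$ as follows, where $C_3$ is a large constant.
\begin{itemize}
\item If $\Lambda_d\ge d$, take $v=1/2$ and $k=2pd$.
\item If $\Lambda_d<d$, take $v=\Lambda_d/(2d)$ and $k=(p+1)D$, with $D=\lceil C_3\Lambda_d\rceil$.
\end{itemize}
In both cases $s=v/k^2$ satisfies $s\vee M^{-1}\asymp1/r_d$.

By \eqref{eq:mix}, $H_s^-=\int\Ber_{u\bm1}\,d\Gamma(u)$ for a measure $\Gamma$ on $[0,s]$ of total mass $|\Gamma|\le\min\{1,CG(s)/G(1/M)\}$. Let $\omega$ be the polynomial of degree at most $k$ such that
\[
\int_0^v\omega P\,dG=\int P\,d\Gamma\quad\text{for all $P$ of degree at most $k$}.
\]
Taking $P=\omega$ and using Lemma \ref{l:chris} gives $\int_0^v\omega^2dG\le C|\Gamma|^2/G(s)\le C/G(s\vee M^{-1})$. Define
\[
W_d=H_s^++\int_0^v\omega(u)\,\Ber_{u\bm1}\,dG(u).
\]
The second term divided by the cluster propensity score is $\E\{\omega(U)\I(U\le v)\mid\A\}$. Jensen's inequality and Lemma \ref{l:design}(d) therefore give
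\[
\|W_d\|^2\le C/G(1/r_d).
\]

It remains to bound $m_d[W_d-H]=\int_0^v\omega(u)m_d(u\bm1)\,dG-\int m_d(u\bm1)\,d\Gamma$. If $\Lambda_d\ge d$, it vanishes by Lemma \ref{l:approx}. Otherwise, subtract from $m_d$ the polynomial of Lemma \ref{l:approx} with $\lambda=e$. Since $\int_0^v|\omega|\,dG\le C\{G(v)/G(s)\}^{1/2}\le CD^\gamma$, we obtain
\[
\big|m_d[W_d-H]\big|\le CD^\gamma d^{-1}e^{-D+C\Lambda_d}\le Cd^{-1}e^{-2\Lambda_d}\le Cd\eps^2.
\]
The constant in the exponent does not depend on $C_3$, so the middle inequality holds once $C_3$ is large. These bounds sum over $\mathcal D$ to at most $C\eps$. Lemma \ref{l:risk} and rescaling complete the proof.\qed

\section{Proof of Theorem \ref{thm:exact}(a)}\label{app:lower}

We construct two laws whose quantiles differ by at least $c\eps$, and whose observed data have $\chi^2$ divergence at most $C/N(\eps,M)$ per cluster. If $n\chi^2\le1/2$, the total variation distance between the two samples is at most $(e^{1/2}-1)^{1/2}/2<1/2$. No estimator can then have accuracy $c\eps/3$ with probability $3/4$ under both laws. Rescaling gives the theorem.

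\paragraph{An additive submodel.}
Put $\theta_0=2q-1$ and $\zeta=\min(q,1-q)/2$. For all $j$, let
\[
Y_j(\ba)=\theta_0+\zeta\,(V_0+V_1|\ba|/M),
\]
where $(V_0,V_1)$ is independent of $\X$. Under the null law, $\theta_0+\zeta V_0$ and $V_1$ are independent and uniform on $[-1,1]$. For each $u\in[0,1]$, the density of $V_0+uV_1$ then equals $\zeta/2$ on $[-3,3]$, and $Q^{(t)}=\theta_0$.

The alternative multiplies the density of $(V_0,V_1)$ by $1+\nu(x,y)\I(|x|\le1)$, where $|\nu|\le1/2$ and $\nu(-x,-y)=-\nu(x,y)$. This changes the density of $V_0+uV_1$ by $(\zeta/2)\Delta_u$, where
\[
\Delta_u(x)=\frac12\int_{-1}^1\nu(x-uy,y)\,\I(|x-uy|\le1)\,dy
\]
is odd and vanishes outside $[-2,2]$.

Both laws satisfy Assumption \ref{a:outcome}, with conditional baseline density at most $3/2$. Under both, each $Y_j(\ba)$ has density in $[1/4,3/4]$ on $[\theta_0-3\zeta,\theta_0+3\zeta]$, and the quantile lies within $2\zeta$ of $\theta_0$. So Assumption \ref{a:quantile} holds for every policy, because $L\ge16/\zeta$. Moreover,
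\begin{equation}\label{eq:two}
Q^{(t)}_{\rm alt}-\theta_0\ge c\,\E_H\int_0^2\Delta_u(x)\,dx,\qquad\chi^2\le\E\int_{-2}^2\Delta_{K/M}(x)^2\,dx,
\end{equation}
provided that the first expectation is nonnegative. In $\E_H$, the variable $u$ is the treated fraction under the policy, after member $J$ is set to $t$ if $t\ne\star$. By Lemma \ref{l:design}(b), $u\le1/M$ with probability at least $c$.

All sums in the rest of this appendix are over $d\in\mathcal D$ with $d\le M$. Put $\Sigma=\sum_d1/\{dG(1/r_d)\}$. Then $\Sigma\ge1$, and $\Sigma\asymp\eps^2N(\eps,M)$: any omitted terms total at most $2/\{MG(1/M)\}$, which is comparable to the last retained term.

If $\Sigma$ is at most a constant $C_4$, take $\nu(x,y)=\eps\operatorname{sign}(x)$. Then $\int_0^2\Delta_u=\eps(1-u/2)$ and $\chi^2\le4\eps^2$, which suffices. We may therefore assume $\Sigma>C_4$, with $C_4$ to be chosen.

\paragraph{Building blocks.}
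Let $f_d$ be the density of the sum of one uniform variable on $[2d,3d]$ and $d$ uniform variables on $[-1,1]$, all independent. It is supported on $[d,4d]$ and bounded by $1/d$. Its characteristic function satisfies $|\varphi_d(x)|\le|\operatorname{sinc}x|^d$, where $\operatorname{sinc}x=\sin(x)/x$. Thus $|\varphi_d(x)|\le e^{-d/6}$ for $|x|\ge1$, and $|\varphi_d(2)|\le1/2$.

Fix an even integer $m_0\ge\max(6,\gamma+1)$. Put $\sigma_d=r_d/(24d)$ and
\[
k_d(z)=\Big\{\operatorname{sinc}\Big(m_0^{-1}\sqrt{z^2+2\sigma_dz}\Big)\Big\}^{m_0}.
\]
The square-root substitution is the one behind the Kaiser window \citep{KS80}. It gives fast decay for $z>0$ at the price of large values for $z<0$, which the data do not reveal.

The function $k_d$ is entire of exponential type at most one. On the real line it is nonnegative and symmetric about $-\sigma_d$. It is at most $e^{\sigma_d}$ on $[-2\sigma_d,0]$, and at most $C(1+z^2+2\sigma_dz)^{-m_0/2}$ for $z\ge0$. By the Paley--Wiener theorem and Fourier inversion,
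\[
k_d(z)=\frac12\int_{-1}^1e^{-izy}\,\check k_d(y)\,dy,\qquad\check k_d(-y)=\overline{\check k_d(y)},\qquad|\check k_d|\le Ce^{2\sigma_d}\le Ce^{\min(d,\Lambda_d)/12}.
\]
For $\xi\in[d,4d]$ and $u\in[0,1]$, we have
\begin{equation}\label{eq:k}
k_d(\xi u)^2\le C(1+r_du)^{-\gamma-1},\qquad\text{and}\qquad k_d(\xi u)\ge c\ \text{ if }u\le1/M.
\end{equation}
The second bound holds because $\xi u\le4$ and $2\sigma_d\xi u\le1/3$ in that case.

\paragraph{The perturbation.}
For a small constant $c_0$, define
\[
\nu(x,y)=\sum_d\alpha_d\operatorname{Im}\{\varphi_d(x)\check k_d(y)\},\qquad\alpha_d=\frac{c_0\eps}{\Sigma\,G(1/r_d)}.
\]
This function is odd. Since $\sum_d\alpha_d/d=c_0\eps$, we have $\alpha_d\le c_0d\eps$. Hence $|\nu|\le Cc_0\sum_d(d\eps)^{11/12}\le1/2$ for small $c_0$.

We also have $\alpha_d\le C\eps d^{2\gamma}/\Sigma$. For $|x|\ge1$, it follows that $|\nu(x,y)|\le C\sum_d\alpha_de^{-d/12}\le C\eps/\Sigma$. Removing the indicator from $\Delta_u$ therefore changes it by at most $C\eps/\Sigma$, and yields
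\[
\widetilde\Delta_u(x)=\sum_d\alpha_d\int f_d(\xi)\,k_d(\xi u)\sin(\xi x)\,d\xi.
\]

\paragraph{Separation.}
For every $u\in[0,1]$,
\[
\int_0^2\widetilde\Delta_u=\sum_d\alpha_d\int f_d(\xi)\,k_d(\xi u)\,\frac{1-\cos2\xi}{\xi}\,d\xi\ge0.
\]
For $u\le1/M$, this is at least $c\sum_d\alpha_d/d\ge c\eps$, by \eqref{eq:k} and $|\varphi_d(2)|\le1/2$. By \eqref{eq:two}, the quantiles differ by at least $c\eps$ once $C_4$ is large enough to absorb the error $C\eps/\Sigma$.

\paragraph{Divergence.}
Each $\xi$ lies in at most three of the intervals $[d,4d]$. Plancherel's identity and \eqref{eq:k} give $\int\widetilde\Delta_u^2\le C\sum_d\alpha_d^2d^{-1}(1+r_du)^{-\gamma-1}$. By \eqref{eq:two} and Lemma \ref{l:design}(c),
\[
\chi^2\le C\sum_d\frac{\alpha_d^2\,G(1/r_d)}d+\frac{C\eps^2}{\Sigma^2}\le\frac{C\eps^2}\Sigma\le\frac C{N(\eps,M)}.
\]
This completes the proof.\qed

\section{Proof of Theorem \ref{thm:cov}}\label{app:cov}

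The lower bound follows from Theorem \ref{thm:exact}(a). The first term of \eqref{eq:N} gives $N\ge\eps^{-2}$. If $M\ge1/\eps$, the last term gives $N\ge c/\{\eps G(\eps)\}=\eps^{-1/\rho+o(1)}$.

For the upper bound, put $h=\{2\log(1/\eps)\}^{1/2}$. The following lemma replaces polynomial extrapolation. Its proof removes one term at a time by differentiation, a device used for exponential polynomials by \citet{N94}.

\begin{lemma}\label{l:annih}
Fix an integer $R\ge1$, constants $C_0,\bar\tau>0$, and a compact interval $I\subset(0,\infty)$ of positive length. As $\eps\to0$, there are functions $\omega$ on $I$ with $\int_I\omega=1$ and $\int_I\omega^2\le\eps^{-o(1)}$ such that
\[
\Big|\int_I\omega(x)\prod_{i=1}^r\bar\Phi(hx-\tau_i)\,dx\Big|\le\eps^{C_0}\qquad\text{whenever }1\le r\le R\text{ and all }|\tau_i|\le\bar\tau.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: duality.} Let $\mathcal K$ be the absolutely convex hull of these products, multiplied by $\eps^{-C_0}$. Let $\Delta$ be the distance in $L_2(I)$ from the constant $1$ to $\mathcal K$. If $\Delta>0$, separation gives a unit vector $\omega_0$ with $\int\omega_0\ge\Delta+\sup_{g\in\mathcal K}|\int\omega_0g|$. Then $\omega=\omega_0/\int\omega_0$ satisfies the displayed bound and has norm at most $1/\Delta$. It therefore suffices to show that $\|1-g\|_{L_2(I)}\ge\eps^{o(1)}$ along any sequence $\eps\to0$ and any choices $g\in\mathcal K$.

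Fix such a sequence. We take limits along an arbitrary free ultrafilter, so that they all exist. Consider sequences $f$ of functions that are analytic in the right half-plane and bounded by $e^{O(h^2)}$ on each compact subset $E$. Define
\[
\ex(f,E)=\lim h^{-2}\log\sup_E|f|\in[-\infty,\infty).
\]
Below, $I'$ denotes any compact interval of positive length in $(0,\infty)$. For every $a>0$, truncating the Chebyshev series of $f$ at degree $O(h^2)$ approximates $f$ and $f'$ on $I'$ to within $e^{-ah^2}$. Markov's inequality thus gives $\ex(f',I')\le\ex(f,I')$. Nikolskii's inequality shows that $\ex(f,I')$ is unchanged if the supremum is replaced by the $L_2$ norm. Our goal becomes $\ex(1-g,I)\ge0$.

\emph{Step 2: a decomposition.} Let $\mu(x)=\bar\Phi(hx)/\phi(hx)=\int_0^\infty e^{-hxs-s^2/2}ds$. In the right half-plane, $|\mu|\le2$ and $\mu'=h^2x\mu-h$. Let $\mathcal C_r$ be the class of sequences $\sum_{i=0}^rP_i\mu^i$, where the $P_i$ are polynomials of degree $o(h^2)$ with coefficients bounded by $e^{O(h^2)}$. We have
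\[
\bar\Phi(hx-\tau)=\phi(hx)\Big\{\mu(x)+\int_0^\tau e^{hxs-s^2/2}\,ds\Big\}.
\]
Truncate the Taylor series of $e^{hxs}$ at degree $k=\lceil h^2/\sqrt{\log h}\,\rceil$. On $I$ the error is at most $(Ch/k)^k$, which is eventually below $e^{-ah^2}$ for every $a$. Hence, up to an error with $\ex(\cdot,I)=-\infty$,
\begin{equation}\label{eq:levels}
1-g(x)=\sum_{r=0}^Re^{-rh^2x^2/2}B_r(x),\qquad B_0=1,\quad B_r\in\mathcal C_r.
\end{equation}

\emph{Step 3: the exponent of $B\in\mathcal C_r$ is the same on all intervals.} We show by induction on $r$ that $\ex(B,E)\le\ex(B,I')$ for all $E$ and $I'$. For $r=0$, this follows from the growth bound $C^{\deg}$ for polynomials.

Let $r\ge1$ and $B=\sum_{i\le r}P_i\mu^i$. Let $x_1,\dots,x_k$ be the roots of $P_r$, so that now $k=o(h^2)$ is its degree. Put $P(x)=\prod_l(x-x_l)/(1+|x_l|)$, with $P=1$ if $P_r$ is constant. In
\[
\widetilde B=PB'-(P'+rh^2xP)B
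\]
the coefficient of $\mu^r$ cancels, so $\widetilde B\in\mathcal C_{r-1}$. The induction hypothesis and Step 1 give $\ex(\widetilde B,E)\le\ex(\widetilde B,I')\le\ex(B,I')$ for every $E$.

The derivative of $Be^{-rh^2x^2/2}/P$ is $\widetilde Be^{-rh^2x^2/2}/P^2$. Integrating along a horizontal ray that contains no root gives
\[
B(x)=-P(x)\int_0^\infty\frac{\widetilde B(x+s)}{P(x+s)^2}\,e^{-rh^2(xs+s^2/2)}\,ds.
\]
Put $\Pi(y)=\prod_l\min(1,|y-\operatorname{Im}x_l|)$. Factor by factor, we have
\[
(2+|x|)^{-k}\,\Pi(\operatorname{Im}x)\le|P(x)|\le(1+|x|)^k.
\]
Fix $a>\ex(B,I')$, and let $x$ range over a compact neighbourhood of $E$ in the half-plane. The integrand is bounded by $\Pi(\operatorname{Im}x)^{-2}e^{h^2(C+s-s^2/2)}$. For a large fixed $S$, the range $s\ge S$ thus contributes at most $\Pi(\operatorname{Im}x)^{-2}e^{ah^2}$. For $s\le S$ we use the bound on $\ex(\widetilde B,\cdot)$. Together these give
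\[
\log|B(x)|\le\{a+o(1)\}h^2-2\log\Pi(\operatorname{Im}x).
\]
The average of $-\log\Pi(\operatorname{Im}x)$ over a disc of fixed radius is $O(k)=o(h^2)$. Since $\log|B|$ is subharmonic, $\ex(B,E)\le a$. This completes the induction.

\emph{Step 4: one term dominates.} By Step 3, $\ex_r=\ex(B_r,I')$ does not depend on $I'$, and $\ex_0=0$. Choose $x_0$ in the interior of $I$ so that the finite values among $\ex_r-rx_0^2/2$ are distinct. As $I'$ shrinks to $x_0$, the exponent of the $r$th term of \eqref{eq:levels} tends to $\ex_r-rx_0^2/2$. On a short enough $I'$, one term has a strictly larger exponent than all the others, and the sum shares that exponent. Therefore $\ex(1-g,I)\ge\max_r(\ex_r-rx_0^2/2)\ge0$.
\end{proof}

\paragraph{The weights.}
Fix $\kappa\in(0,1)$. All estimates below are uniform in $M$ and $\X$. Use $x=-Z/(h\sqrt b)$ as the latent variable, so that $U_l(x)=\bar\Phi(hx-\tau_l)$. On compact subsets of $(0,\infty)$ we have $U_l(x)=\eps^{x^2+o(1)}$, and $x$ has density $f(x)=\eps^{bx^2+o(1)}$.

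Given $d\in\mathcal D$, choose the integer $i\in[1,1+1/\kappa]$ with $\eps^{-(i-1)\kappa}\le d<\eps^{-i\kappa}$. Put
\[
I=\big[\sqrt{(i+3)\kappa},\ \sqrt{(i+4)\kappa}\,\big],\qquad D=\lceil2/\kappa\rceil,\qquad R=(p+1)D,\qquad C_0=5D+2,
\]
and take $\omega$ from Lemma \ref{l:annih}. Only finitely many intervals occur. Let $s$ be the value of $U$ at $x=\sqrt{(i+5)\kappa}$, so that $G_\X(s)=\eps^{b(i+5)\kappa+o(1)}$. By \eqref{eq:mix}, $H_s^-=\int\Ber_\bu\,d\Gamma(\bu)$ for a measure $\Gamma$ of mass at most one. For small $\eps$, all $x\in I$ and all $\bu$ in the support of $\Gamma$,
\begin{equation}\label{eq:small}
u_l\le\eps^{\kappa/2}U_l(x),\qquad u_l+U_l(x)\le\eps^{(i+2)\kappa}.
\end{equation}
Define
\[
W_d=H_s^++\int_I\omega(x)\,T_x\,dx,\qquad T_x=\int\Ber_{\bu+\bm U(x)}\,d\Gamma(\bu).
\]

\paragraph{Variance.}
By \eqref{eq:small},
\[
\sum_\ba\frac{\Ber_{\bu+\bm U(x)}(\ba)^2}{\Ber_{\bm U(x)}(\ba)}=\prod_l\Big[1+\frac{u_l^2}{U_l(x)\{1-U_l(x)\}}\Big]\le\exp\Big(2\eps^{\kappa/2}\sum_lu_l\Big).
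\]
For small $\eps$, the $\Gamma$-integral of the right side is at most $\E(e^{-(1-\delta)MU/2}\mid\X)/\E(\delta^K\mid\X)\le C$. Jensen's inequality gives $\sum_\ba T_x(\ba)^2/\Ber_{\bm U(x)}(\ba)\le C$.

Since $\pi(\ba\mid\X)\ge\int_If(x)\Ber_{\bm U(x)}(\ba)\,dx$, Cauchy--Schwarz gives $\|\int_I\omega T_x\,dx\|^2\le C\int_I\omega^2/f$. Together with Lemma \ref{l:design}(d), this yields
\[
\|W_d\|^2\le\eps^{-b(i+5)\kappa-o(1)}\le d^{\,b}\eps^{-6b\kappa-o(1)}.
\]

\paragraph{Bias.}
Because $\int_I\omega=1$,
\[
m_d[W_d-H]=\iint\omega(x)\big\{m_d(\bu+\bm U(x))-m_d(\bu)\big\}\,dx\,d\Gamma(\bu).
\]
Apply Lemma \ref{l:approx} with $\lambda=\eps^{-\kappa}$. By \eqref{eq:small}, its error is at most $C\eps^2$ at both arguments. Replacing $m_d$ by $P$ therefore costs at most $\eps^{2-o(1)}$.

The difference $P(\bu+\bm U(x))-P(\bu)$ is a linear combination of products of between $1$ and $R$ factors $U_l(x)$. Its absolute coefficients sum to at most $2^R(C\lambda d)^{2D}\le\eps^{-5D}$. By Lemma \ref{l:annih}, its integral against $\omega$ is at most $\eps^2$ in absolute value. The biases thus sum over $\mathcal D$ to at most $\eps$.

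By Lemma \ref{l:risk}, accuracy $C\eps$ is attained with
\[
\eps^{-2-6b\kappa-o(1)}\sum_{d\in\mathcal D}d^{\,b-1}\le\eps^{-\max(2,b+1)-6b\kappa-o(1)}
\]
clusters. Since $b+1=1/\rho$ and $\kappa$ is arbitrary, the theorem follows.\qed

\section{Proofs of Proposition \ref{prop:bench} and Corollary \ref{cor:phase}}

\begin{proof}[Proof of Proposition \ref{prop:bench}]
(a) Ordinary inverse probability weighting is unbiased for $F^{(\star)}(\theta)$. Its variance is at most $\|H\|^2/n\le C/\{nG(1/M)\}$, by Lemma \ref{l:design}(d) with $s=0$. The inversion step of Lemma \ref{l:risk} gives the upper bound.

For the lower bound, give all members a common outcome that is uniform on $[-1,1]$ for each $\ba$. In the alternative, multiply its density at $\ba=\bm0$ by $1+\eps\operatorname{sign}(y-\theta_0)\I(|y-\theta_0|\le\zeta)$, with $\theta_0$ and $\zeta$ as in Appendix \ref{app:lower}. By Lemma \ref{l:design}(b), the quantile moves by at least $c\eps$, while $\chi^2\le C\eps^2G(1/M)$.

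(b) The measure $W_1$ of Appendix \ref{app:upper} has $\|W_1\|^2\le C$ and extrapolates polynomials of degree $2p$ in the saturation exactly. Weight each cluster's mean outcome by $W_1(\A)/\pi(\A\mid\X)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:phase}]
Write $T_d=1/\{dG(1/r_d)\}$. For any $0<b_1<b<b_2$, Lemma \ref{l:design}(a) gives $c\lambda^{b_1}\le G(u)/G(u/\lambda)\le C\lambda^{b_2}$ for $u\le1\le\lambda$. We take $b_1$ and $b_2$ close to $b$. The values $\rho=2/3$ and $\rho=1/2$ correspond to $b=1/2$ and $b=1$.

(a) The function $N$ is nondecreasing in $M$. It is constant for $M\ge1/\eps$, because $d\Lambda_d\le1/\eps$. For such $M$, we have $r_d\asymp d^2$ when $d\le\ell$, and $r_d\le Cd\ell$ always.
\begin{itemize}
\item If $b<1/2$, then $T_d\le Cd^{2b_2-1}$, which is summable over $\mathcal D$.
\item If $1/2<b<1$, put $T=1/\{\ell G(\ell^{-2})\}$. Then $T_d\le CT(d/\ell)^{2b_1-1}$ for $d\le\ell$, and $T_d\le CT(d/\ell)^{b_2-1}$ for $d>\ell$. Also $T_d\asymp T$ for $d\asymp\ell$, so the sum is $\asymp T$.
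\item If $b>1$, then $T_d\le C\{\eps/G(\eps)\}(d\eps)^{b_1-1}\Lambda_d^{b_1}$. The sum is comparable to its last term, which is $\asymp\eps/G(\eps)$.
\end{itemize}
For $\pi_0=1/2$, the normal tail estimate gives $G(u)\asymp u^b\{\log(e/u)\}^{(b-1)/2}$. This yields the three noncritical rows of Table \ref{tab}. At $b=1$ we have $T_d=\min(d,\Lambda_d)$, whose sum is $\asymp\ell^2$. At $b=1/2$ we have $T_d\asymp\{\log(ed)\}^{1/4}$ for $d\le\ell$, and the geometric bound above applies for $d>\ell$. The sum is then $\asymp(\log\ell)^{5/4}$.

(b) Put $\Lambda=\log\{e/(M\eps)\}$ and $d_*=\max(\sqrt M,M/\Lambda)$. For $d\le d_*$ we have $\Lambda\le\Lambda_d\le2\Lambda\log(ed_*/d)$. It follows that $r_d\le2M(d/d_*)\log(ed_*/d)$, and that $r_d\ge M/4$ when $d_*/2<d\le d_*$. For $d>d_*$ we have $T_d\le1/\{dG(1/M)\}$. Since we may take $b_1>1$, the sum is $\asymp1/\{d_*G(1/M)\}$.
\end{proof}

\end{document}
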